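\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{nota}{Notation}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\B}{\mathcal B}

\begin{document}

\begin{center}
{\Large\bf Optimality of multi-way designs in the unrestricted class}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\large\bf Abstract}

\medskip
Bagchi and Bagchi (2020) stated M-optimality theorems for three series of multi-way designs, in each case within a class of equireplicate designs. We prove that all three series are D-optimal among all designs, and we characterise the D-optimal designs. We extend the third series to every odd prime power $s\ge5$, with one more blocking factor for the orders it already covered. We also show that the M-optimality theorems for the second and third series fail for all but finitely many parameters.

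Next, for orthogonal blocking factors, we give a condition under which a design maximises, among all designs and for every $i$, the product of the $i$ smallest positive eigenvalues of the C-matrix. This implies A-, D- and E-optimality. The condition holds for a series with up to $s+1$ blocking factors, and for the Paley triple arrays with $s\ge9$.

\section{Introduction}

Much of the theory of optimal designs with several blocking factors, from Kiefer (1975) and Cheng (1978) onwards, concerns completely symmetric C-matrices. Without this symmetry one often has to restrict the competitors. Thus Bagchi and Shah (1989) proved that the row-column designs now called triple arrays are optimal among equireplicate designs [see also Bagchi and Bagchi (2026)].

Bagchi and Bagchi (2020), cited below as [BB], studied three series $d_1^*,d_2^*,d_3^*$ with many blocking factors. The first two are duals of plans of Morgan and Uddin (1996). Theorem 5.1 of [BB] says that $d_1^*$ is M-optimal among equireplicate, totally binary designs. Theorems 5.2 and 5.4 of [BB] say that $d_2^*$ and $d_3^*$ are M-optimal among equireplicate designs. These series are also treated in Bagchi and Bagchi (2021), but our references are to the preprint. Here we ask what holds when every design may compete. We obtain the following.

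\begin{enumerate}
\item[(i)] The designs $d_1^*,d_2^*,d_3^*$ are D-optimal among all designs. So is a series $d_4^*$, which has the properties of $d_3^*$, exists for all odd prime powers $s\ge5$, and has one more factor when $s\equiv3\pmod4$. Among equireplicate designs all four are optimal for a wider family of criteria [Theorem \ref{D}].
\item[(ii)] In (i), D-optimality cannot be replaced by M-optimality. With at most finitely many exceptions, $d_2^*$ and $d_3^*$ are not E-optimal even among equireplicate designs. So Theorems 5.2 and 5.4 of [BB] are false as stated [Theorem \ref{limits}].
\item[(iii)] There is a series $d_5^*$, with up to $s+1$ orthogonal blocking factors, for which more is true than was claimed for $d_3^*$. It is M-optimal among equireplicate designs, and among all designs it satisfies a multiplicative form of M-optimality which includes the A-, D- and E-criteria. The same holds for the Paley and the Nilson--Cameron triple arrays, apart from a few small orders [Theorems \ref{LM} and \ref{series}].
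\end{enumerate}

The idea behind (i), passing from a design to its dual, is classical. See Shah, Raghavarao and Khatri (1976), Eccleston and Kiefer (1981) and, for the D-optimality of linked block designs, Pohl (1992). In (iii), the equireplicate part follows Bagchi and Shah (1989), and unrestricted E-optimality results for adjusted orthogonal row-column designs are known [see Section 5.3 of Bailey, Cameron and Nilson (2018)]. The new step is Lemma \ref{sum}, a bound on sums of eigenvalues under arbitrary replication. The closest earlier result we know is that of Bagchi and Bagchi (2001) for block designs with block size $k$. It needs the multiplicity of the eigenvalue $r$ to be at most $(v-1)(k-1)/(r(v-k))$. For the $(s+1)$-level factor of a Paley array this bound is below $4$, while the multiplicity is $s-1$.

Section 2 fixes the notation and Section 3 the criteria. Section 4 contains the bounds on C-matrices. The designs and their optimality are in Section 5. The computations for the E-criterion are in the Appendix.

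\section{Preliminaries}

A setting consists of $n$ units and a set $\B$ of $m\ge2$ blocking factors. The factor $B$ has $s_B$ levels, each occurring on $n/s_B$ units. A design assigns one of $v$ treatments to each unit. We assume that $r=n/v$ is an integer and that $2\le r<s_B$ for all $B$. The effects are fixed and additive, and the errors are uncorrelated with equal variance.

\begin{nota}
(a) $1$ and $J$ are the all-one vector and matrix, and $\|\cdot\|$ is the Frobenius norm. Symmetric matrices are compared in the Loewner order.

(b) $X$ and $X_B$ are the indicator matrices of the treatments and of the levels of $B$, with rows indexed by the units. Put $N_B=X'X_B$ and $M_{BB'}=X_B'X_{B'}$. The vector of replications is $\mathbf r=(r_1,\dots,r_v)'$, and $R=\mathrm{diag}(\mathbf r)$.

(c) The columns of $O_B$ form an orthonormal basis of $1^\perp$ in $\mathbb R^{s_B}$; we use the same basis for factors with the same levels. Put
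$$Z=[X_BO_B:B\in\B],\qquad G=Z'Z,\qquad U_B=N_BO_B,\qquad U=[U_B:B\in\B]=X'Z.$$
The matrix $G$ has order $q=\sum_B(s_B-1)$. We assume it is nonsingular, as it is in all the settings below.
\end{nota}

Since $Z'1=0$, the C-matrix of a design $d$ is
\begin{equation}\label{C}
C_d=R-\mathbf r\mathbf r'/n-A_d,\qquad A_d=UG^{-1}U'.
\end{equation}
As usual, only connected designs compete. So $C_d$ has positive eigenvalues $\mu_1(d)\le\dots\le\mu_{v-1}(d)$ on $1^\perp$. The joint information matrix of the dual plan is
$$Y_d=G-U'R^{-1}U.$$

\begin{lem}\label{dual}
Let $d$ be equireplicate and let $q_0=\min(q,v-1)$. The $q_0$ smallest eigenvalues of $G^{-1}Y_d$ are $\mu_j(d)/r$, $j\le q_0$. Its other eigenvalues equal $1$, and $\mu_j(d)=r$ for $j>q_0$.
\end{lem}

\begin{proof}
We have $U'1=0$, $C_d=rI-UG^{-1}U'$ on $1^\perp$, and $rG^{-1}Y_d=rI-G^{-1}U'U$. The two subtracted matrices have the same nonzero eigenvalues. These are positive and at most $q_0$ in number.
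\end{proof}

\begin{defi}
An equireplicate design is {\em balanced} if
\begin{enumerate}
\item[(a)] each $N_B'$ is the incidence matrix of a BIBD on the levels of $B$, and
\item[(b)] $N_B'N_{B'}=rM_{BB'}$ whenever $B\ne B'$.
\end{enumerate}
\end{defi}

Condition (b) is the adjusted orthogonality of Eccleston and Russell (1977). In a row-column setting the balanced designs are the triple arrays.

\section{Optimality tools}

Let $\Phi$ be the class of non-increasing convex functions on $(0,\infty)$. For $f\in\Phi$ put $\Psi_f(d)=\sum_jf(\mu_j(d))$.

\begin{defi}
Within a given class, a design is {\em $\Psi_f$-optimal} if it minimises $\Psi_f$. It is {\em M-optimal} if it maximises $\sum_{j\le i}\mu_j$ for every $i$. It is {\em log-M-optimal} if it maximises $\prod_{j\le i}\mu_j$ for every $i$.
\end{defi}

We use Tomi\'c's theorem [Marshall, Olkin and Arnold (2011), Proposition 4.B.2]. If $x,y$ are non-decreasing vectors and $\sum_{j\le i}y_j\le\sum_{j\le i}x_j$ for all $i$, then $\sum f(x_j)\le\sum f(y_j)$ for every non-increasing convex $f$. So M-optimality implies $\Psi_f$-optimality for all $f\in\Phi$. Applied to logarithms, the theorem shows that log-M-optimality implies $\Psi_f$-optimality for $f(x)=x^{-\rho}$, for all $\rho>0$. The case $\rho=1$ is A-optimality. The cases $i=1$ and $i=v-1$ of the definition are E- and D-optimality.

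\begin{lem}\label{interp}
Let $x,y$ be non-decreasing vectors with $x_{a+1}=\dots=x_b$. If $\sum_{j\le i}y_j\le\sum_{j\le i}x_j$ holds for $i=a$ and $i=b$, it holds for $a\le i\le b$.
\end{lem}

\begin{proof}
On this range the left side is convex in $i$ and the right side is affine.
\end{proof}

The following matrix inequalities are standard.

\begin{lem}\label{matrix}
Let $P,Q$ be real symmetric matrices with eigenvalues $p_1\le p_2\le\cdots$ and $q_1\le q_2\le\cdots$.
\begin{enumerate}
\item[(a)] (Ky Fan) For orthonormal $x_1,\dots,x_\ell$, the sum of the $\ell$ largest eigenvalues of $P$ is at least $\sum x_i'Px_i$.
\item[(b)] If $P$ is positive definite, then $\tr P^{-1}Q\ge\sum q_j/p_j$.
\item[(c)] (Klein) If $f''\le2c$ on an interval containing both spectra, then
$$\tr f(Q)-\tr f(P)\le\tr f'(P)(Q-P)+c\|Q-P\|^2 .$$
\end{enumerate}
\end{lem}

Parts (b) and (c) follow from $\tr f(P)g(Q)=\sum_{i,j}f(p_i)g(q_j)\omega_{ij}$. Here $(\omega_{ij})$ is the doubly stochastic matrix of squared inner products of the two eigenbases.

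\section{C-matrices of multi-way designs with arbitrary replication}

We begin with an arbitrary setting. Let $Y^*$ be the block diagonal matrix with blocks $\frac{n-v}{s_B-1}I_{s_B-1}$, $B\in\B$.

\begin{lem}\label{det}
Every connected design $d$ satisfies the following.
\begin{enumerate}
\item[(a)] $\prod_j\mu_j(d)=r^{-1}\big(\prod_ir_i\big)\det Y_d/\det G$.
\item[(b)] $\tr (Y^*)^{-1}Y_d\le q$.
\item[(c)] If $d$ is equireplicate, then $Y_d=Y^*$ if and only if $d$ is balanced.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $X_0$ be $X$ without its last column. As $X1=1$, the matrices $[X,Z]$ and $[1,Z,X_0]$ have the same Gram determinant. By Schur complements, the first is $\prod r_i\cdot\det Y_d$. The second is $n\det G$ times a principal minor of $C_d$ of order $v-1$. Since $C_d1=0$, this minor is $v^{-1}\prod\mu_j(d)$.

(b) The matrix $T_{BB'}=M_{BB'}-N_B'R^{-1}N_{B'}$ has zero row and column sums. The $(B,B')$ block of $Y_d$ is $O_B'T_{BB'}O_{B'}$. So the $B$th diagonal block has trace
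\begin{equation}\label{trY}
\tr T_{BB}=n-\sum_i\frac1{r_i}\sum_xN_B(i,x)^2\le n-v ,
\end{equation}
with equality if and only if $N_B$ is binary. This gives (b).

(c) $Y_d=Y^*$ means that $T_{BB'}=0$ for $B\ne B'$, and that each $T_{BB}$ is completely symmetric with trace $n-v$. When $R=rI$, these are the two conditions for balance.
\end{proof}

We next recall the nearly orthogonal settings of [BB].

\begin{nota}
$W$ is a set of $w$ factors with $s$ levels each, $n=s(s+p)$, and $M_{\xi\xi'}=pI+J$ for distinct $\xi,\xi'\in W$. In {\em type 1}, $\B=W$ and $p=-1$. In {\em type 2}, $\B=W$ and $p\ge1$. In {\em type 3}, $p=1$ and $\B=W\cup\{\infty\}$, where $\infty$ has $s+1$ levels and $M_{\xi\infty}=J$. We put $u=s+pw$, assumed positive, and $S=\sum_{\xi\in W}U_\xi$.
\end{nota}

In these settings $G=(sI_w+pJ_w)\otimes I_{s-1}$, with a further diagonal block $sI_s$ in type 3. Hence, as in Lemma 4.1 of [BB],
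\begin{equation}\label{A}
A_d=\frac1s\sum_{B\in\B}U_BU_B'-\frac p{su}SS' .
\end{equation}

\begin{lem}\label{trace}
Let $d$ be equireplicate with every $N_B$ binary. In type 1 suppose that $\sum_\xi N_\xi$ is binary. In types 2 and 3 suppose that the $N_\xi$, $\xi\in W$, are equal. Then $d$ maximises $\tr C_d$ among equireplicate designs.
\end{lem}

\begin{proof}
For an integer matrix $N$ with given row sums, $\|NO_B\|^2$ differs from $\|N\|^2$ by a constant. So a binary $N$ minimises it. In type 1, every term of (\ref{A}) therefore has minimum trace at $d$. In types 2 and 3 the same is true after we write
$$\frac1s\sum_\xi\|U_\xi\|^2-\frac p{su}\|S\|^2=\frac1u\sum_\xi\|U_\xi\|^2+\frac p{su}\sum_{\{\xi,\xi'\}}\|U_\xi-U_{\xi'}\|^2 .\qedhere$$
\end{proof}

A setting is {\em orthogonal} if $M_{BB'}$ is a multiple of $J$ for all $B\ne B'$. Then $G$ is block diagonal with blocks $(n/s_B)I$, and $A_d=\sum_B(s_B/n)U_BU_B'$.

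\begin{nota}\label{par}
For a nonempty $\mathcal A\subseteq\B$ put
$$k=\sum_{B\in\mathcal A}(s_B-1),\quad\sigma=\sum_{B\in\mathcal A}(s_B-r),\quad\theta=\frac\sigma k,\quad\beta=\frac{k+1}v,\quad\epsilon=\frac{r+\sigma}n .$$
We call $\mathcal A$ {\em light} if $\epsilon+\beta\theta+\max(\beta,\theta)\le1$.
\end{nota}

\begin{lem}\label{sum}
Let the setting be orthogonal and let $k\le v-1$. If $\mathcal A$ is light, or if $d$ is equireplicate, then
$$\sum_{j\le k}\mu_j(d)\le k(r-\theta).$$
\end{lem}

\begin{proof}
Let $A=\sum_{B\in\mathcal A}(s_B/n)U_BU_B'$. This matrix is nonnegative definite, has rank at most $k$, and satisfies $A1=0$. Since the $N_B$ are integer matrices,
\begin{equation}\label{Aii}
A_{ii}\ge\frac{r_i}n\sum_{B\in\mathcal A}(s_B-r_i).
\end{equation}
Put $\ell=k+1$ and
$$L=rI-(R-\mathbf r\mathbf r'/n-A)-(r-\theta)J/v .$$
Then $L1=\theta1$, and $C_d\le rI-L$ on $1^\perp$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $L$ on $1^\perp$. We need $\sum_{j\le k}\lambda_j\ge k\theta$. This is clear if $\lambda_k\ge\theta$. Otherwise $\theta,\lambda_1,\dots,\lambda_k$ are the $\ell$ largest eigenvalues of $L$. By Lemma \ref{matrix}(a), it then suffices to find $\ell$ orthonormal vectors $x$ with $\sum x'Lx\ge\ell\theta$.

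If $r_i\le r$, then (\ref{Aii}) gives $A_{ii}+r_i^2/n\ge r_i\epsilon$. Also $r\epsilon-(r-\theta)/v=(\sigma+\theta)/v=\beta\theta$. If $r_i>r$, then $r_i^2/n>r/v$. Hence
\begin{equation}\label{Lii}
L_{ii}\ge\begin{cases}\beta\theta+(1-\epsilon)(r-r_i)&\text{if }r_i\le r,\\ -(r_i-r)&\text{if }r_i>r.\end{cases}
\end{equation}
Let $v_-,v_0,v_+$ be the numbers of treatments with $r_i<r$, $r_i=r$, $r_i>r$ respectively. Since $r$ is an integer,
$$\Delta:=\sum_{r_i<r}(r-r_i)=\sum_{r_i>r}(r_i-r)\ge\max(v_-,v_+).$$

{\em Case 1: $\ell\le v_-$.} Take the coordinate vectors of $\ell$ treatments with $r_i<r$. Each contributes at least $1-\epsilon\ge\theta$.

{\em Case 2: $v_-<\ell\le v_-+v_0$.} Let $L_0$ be the principal submatrix of $L$ on the treatments with $r_i=r$. It equals the corresponding submatrix of $A+\theta J/v$. So it is nonnegative definite of rank at most $\ell$, and $\tr L_0\ge v_0\beta\theta$ by (\ref{Lii}). Its $\ell-v_-$ largest eigenvalues therefore add up to at least
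$$(1-v_-/\ell)\,v_0\beta\theta\ge v_0\beta\theta-v_-\theta .$$
Take the corresponding eigenvectors, extended by zeros, and the coordinate vectors of the treatments with $r_i<r$. The total is at least
$$\Delta(1-\epsilon)+(v-v_+)\beta\theta-v_-\theta\ \ge\ \ell\theta+\Delta(1-\epsilon-\beta\theta-\theta)\ \ge\ \ell\theta .$$
An equireplicate design falls in this case with $\Delta=0$, so for it lightness is not needed.

{\em Case 3: $v_-+v_0<\ell$.} Now $v_+>v-\ell$. Omit the $v-\ell$ most replicated treatments. Their excesses $r_i-r$ add up to at least $\Delta(v-\ell)/v_+\ge\Delta(1-\beta)$. So the remaining positive excesses add up to at most $\beta\Delta$. By (\ref{Lii}), the $\ell$ remaining coordinate vectors give at least
$$\Delta(1-\epsilon)+(v-v_+)\beta\theta-\beta\Delta\ \ge\ \ell\theta+\Delta(1-\epsilon-\beta\theta-\beta)\ \ge\ \ell\theta .\qedhere$$
\end{proof}

\section{Optimality of five multi-way designs}

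\begin{nota}
$F$ is the field of order $s=ht+1$, where $h,t\ge2$. $F_0$ is its multiplicative subgroup of order $t$. The cosets $F_j$ ($j$ modulo $h$) are numbered so that $F_iF_j=F_{i+j}$, and $\bar F_j=F_j\cup\{0\}$. For odd $s$, $\chi$ is the quadratic character. For a nontrivial additive character $\psi$ of $F$ we put $z_j=\sum_{a\in\bar F_j}\psi(a)$.
\end{nota}

We have $\sum_j(z_j-1)=-1$ and
\begin{equation}\label{g}
\sum_j(\bar z_j-1)(z_{j+l}-1)=\sum_{c\in F_l}\sum_{a\ne0}\psi(a(c-1))=s\delta_{l0}-t .
\end{equation}
It follows that
\begin{equation}\label{z}
\sum_j\bar z_jz_{j+l}=s\delta_{l0}+h-t-2 .
\end{equation}
For $h=2$ this gives $z_0+z_1=1$, $|z_0|^2+|z_1|^2=(s+1)/2$ and $|z_0-z_1|^2=s$. In this case $z_0,z_1$ are real if $s\equiv1\pmod4$ and complex conjugates if $s\equiv3\pmod4$. We shall also use the standard identity
\begin{equation}\label{chi}
\sum_{x\in F}\chi(x-a)\chi(x-b)=-1\qquad(a\ne b).
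\end{equation}

\subsection{The designs $d_1^*,d_2^*,d_3^*$ and the construction of $d_4^*$}

The design $d_1^*$ has the units $(a,b,j)$ with $a\in F_j$ and $b\in F$. The set $W$ contains one element of each coset $F_j$. On the unit $(a,b,j)$ the factor $\xi$ has level $b+a\xi$, and the treatment is $(b,j)$. The setting is of type 1 with $w=h$, and $r=t$.

The next three designs have a common form. The units are the $(a,b,j)$ with $a\in\bar F_j$ and $b\in F$. A factor $B$ is given by multipliers $c_j(B)$, and its level on $(a,b,j)$ is $b+ac_j(B)$. As an exception, the factor $\infty$, when present, takes an extra level on the units $(0,b,1)$. For $\gamma\in F^h$, let $d(\gamma)$ be the design which gives the treatment $(b+a\gamma_j,j)$ to the unit $(a,b,j)$. It is equireplicate with $v=hs$ and $r=t+1$. We always take $\gamma_j\ne c_j(B)$ for all $j$ and $B$, so every $N_B$ is binary.

\begin{itemize}
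\item $d_2^*=d(0)$, with $W=F_0$ and $c_j(\xi)=\xi$. The setting is of type 2 with $p=h-1$ and $w=t$.
\item $d_3^*=d(0)$, with $h=2$, $s\equiv3\pmod4$ and $W=\{\xi\in F_0:1-\xi^2\in F_0\}$. Here $c_0(\xi)=\xi$, $c_1(\xi)=-1/\xi$ and $c_j(\infty)=1$. The setting is of type 3 with $w=(s-3)/4$.
\item $d_4^*=d(0,1)$, with $h=2$, any odd prime power $s\ge5$, and $W=\{\xi\in F_1:1-\xi\in F_1\}$. Here $c_j(\xi)=\xi$ and $c_j(\infty)=\alpha$, where $\alpha\in F_0$ and $1-\alpha\in F_1$.
\end{itemize}

The first three settings are computed in Section 5 of [BB]. (In $d_3^*$ we have replaced $a$ by $-a$ when $j=1$.) For $d_4^*$, (\ref{chi}) shows that $w=(s-\chi(-1))/4=\lfloor(s+1)/4\rfloor$, and that there are $(s-2+\chi(-1))/4\ge1$ choices of $\alpha$. The units other than the $(0,b,1)$ are the points of the plane $F^2$, on which the factors are distinct parallel classes. The units $(0,b,1)$ add $I$ to $M_{\xi\xi'}$ and a column of ones to $M_{\xi\infty}$. So this setting is also of type 3.

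Regard $\psi$ as a vector, with entry $0$ at the extra level of $\infty$. In $d(\gamma)$, the treatment $(x,j)$ meets the levels $x+(c_j(B)-\gamma_j)\bar F_j$ of $B$, with $x$ replaced by the extra level when $B=\infty$ and $j=1$. Writing $\dagger$ for the conjugate transpose, we get
\begin{equation}\label{four}
N_B\psi=z^B\otimes\psi,\qquad N_B'(y\otimes\psi)=\big((z^B)^\dagger y\big)\psi\quad(y\in\mathbb C^h).
\end{equation}
Here the $j$th entry of $z^B$ is $z_{j+l}$ if $c_j(B)-\gamma_j\in F_l$, except that $1$ is subtracted when $B=\infty$ and $j=1$. The same formulas hold for $d_1^*$, with $z_j-1$ in place of $z_j$.

\begin{lem}\label{spec}
The designs $d_1^*,\dots,d_4^*$ are balanced. Their eigenvalues, with multiplicities in brackets, are as follows.
$$\begin{array}{ll}
d_1^*:& t-1\ [(h-1)(s-1)],\qquad t-\frac1{s-h}\ [s-1],\qquad t\ [h-1];\\[2pt]
d_2^*:& rs/u\ [s-1],\qquad r\ [(h-1)s];\\[2pt]
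d_3^*,d_4^*:& rs/u\ [s-1],\qquad r(s-1)/s\ [s].
\end{array}$$
\end{lem}

\begin{proof}
By (\ref{four}), $N_\xi'N_{\xi'}$ multiplies $\psi$ by $c=(z^\xi)^\dagger z^{\xi'}$. Its row sums are those of $rM_{\xi\xi'}$. If $c$ does not depend on $\psi$, the matrix is $cI$ plus a multiple of $J$. So for the factors in $W$ it suffices that $c$ is independent of $\psi$, and that $c=rp$ when $\xi\ne\xi'$. For $d_1^*$ this is (\ref{g}). For $d_2^*$ it is (\ref{z}), since $s+h-t-2=(t+1)(h-1)$. In the other two cases
$$d_3^*:\ z^\xi=(z_0,z_0)',\ z^\infty=(z_0,-z_0)';\qquad d_4^*:\ z^\xi=(z_1,\bar z_0)',\ z^\infty=(z_0,-\bar z_1)' .$$
All four vectors have squared length $r$, so $c=r$ as required.

It remains to treat the factor $\infty$. As $z^\xi\perp z^\infty$, the matrix $N_\infty'N_\xi$ annihilates every $\psi$. So its rows are constant, and it equals $rJ$. The part of $N_\infty'N_\infty$ indexed by $F$ is $rI$ plus a multiple of $J$, and has diagonal entries $s$. Hence it is $rI+tJ$. The extra level also shares exactly $t$ treatments with every other level. So $N_\infty'$ is the incidence matrix of a BIBD.

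By Lemmas \ref{dual} and \ref{det}(c), the spectra are read off from $rG^{-1}Y^*$. For $d_1^*$ we have $rY^*=s(t-1)I$. For the others, the blocks of $Y^*$ are $sI$ for $\xi\in W$ and $(s-1)I$ for $\infty$.
\end{proof}

\subsection{Optimality of $d_1^*,\dots,d_4^*$}

The A-efficiency of $d^*$ is the minimum of $\sum_j\mu_j(d)^{-1}/\sum_j\mu_j(d^*)^{-1}$ over all designs $d$.

\begin{theo}\label{D}
(a) If a setting admits a balanced design, then the D-optimal designs in the class of all designs are exactly the balanced ones. In particular, $d_1^*,\dots,d_4^*$ are D-optimal among all designs.

(b) Let $f\in\Phi$ be differentiable with $xf'(x)$ non-increasing; examples are $-\log x$ and $-x^\rho$, $0<\rho\le1$. Then $d_1^*,\dots,d_4^*$ are $\Psi_f$-optimal among all equireplicate designs.

(c) The A-efficiency is at least $1-\frac1{8(t-1)^2}$ for $d_1^*$, at least $0.94$ for $d_2^*$, and at least $0.993$ for $d_3^*$ and $d_4^*$.
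\end{theo}

\begin{proof}
(a) By the arithmetic-geometric mean inequality, $\prod r_i\le r^v$, with equality only for equal replication. Apply the same inequality to the eigenvalues of $(Y^*)^{-1/2}Y_d(Y^*)^{-1/2}$. With Lemma \ref{det}(b) it gives $\det Y_d\le\det Y^*$, with equality only if $Y_d=Y^*$. Now use Lemma \ref{det}(a),(c).

(b) Let $d^*$ be one of the four designs and let $d$ be equireplicate. Write $\mu_j^*=\mu_j(d^*)$ and $\mu_j=\mu_j(d)$. Apply Lemma \ref{matrix}(b) to $G^{-1/2}Y^*G^{-1/2}$ and $G^{-1/2}Y_dG^{-1/2}$. By Lemmas \ref{dual} and \ref{det}(b), this gives the first of the inequalities
$$\sum_{j\le q_0}\frac{\mu_j-\mu_j^*}{\mu_j^*}\le0,\qquad\sum_{j\le q_0}(\mu_j-\mu_j^*)\le0 .$$
The second comes from Lemma \ref{trace}, whose hypotheses hold by construction.

By Lemma \ref{spec}, the $\mu_j^*$ with $j\le q_0$ take two values. Choose $a,b$ so that $-f'(x)=a+b/x$ at both values. Then $b\ge0$ because $-f'$ is non-increasing, and $a\ge0$ because $-xf'(x)$ is non-decreasing. By convexity,
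$$\Psi_f(d)-\Psi_f(d^*)\ge-\sum_{j\le q_0}(a+b/\mu_j^*)(\mu_j-\mu_j^*)\ge0 .$$

(c) Let $g$ be the geometric mean of the $\mu_j^*$, and let $\kappa=\mu_{v-1}^*/\mu_1^*$. By (a), the mean of the $1/\mu_j(d)$ is at least $1/g$ for every $d$. A random variable $T$ confined to an interval of length $c$ satisfies $\mathbb Ee^T\le e^{\mathbb ET+c^2/8}$ [Hoeffding (1963)]. So the mean of the $1/\mu_j^*$ is at most $g^{-1}e^{(\log\kappa)^2/8}$, and the efficiency is at least $e^{-(\log\kappa)^2/8}$. By Lemma \ref{spec}, $\kappa=t/(t-1)$ for $d_1^*$, $\kappa<2$ for $d_2^*$, and $\kappa<5/4$ for $d_3^*$ and $d_4^*$.
\end{proof}

\subsection{Criteria for which $d_2^*$ and $d_3^*$ are not optimal}

\begin{theo}\label{limits}
In each of the following cases, some equireplicate design in the same setting is strictly better than the design named.
\begin{enumerate}
\item[(a)] $d_2^*$ for the E-criterion, if $t\ge3$ and at least one of $h=2$, $h\ge7$, $t\ge225$ holds.
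\item[(b)] $d_3^*$ for the E-criterion, if $s\ge19$.
\item[(c)] $d_2^*$ for $f(x)=x^{-\rho}$, if $\rho>0$ and $t\ge2$ are fixed and $s$ is large enough.
\end{enumerate}
In these cases there is no M-optimal design, either among equireplicate designs or among all designs.
\end{theo}

\begin{proof}
Parts (a) and (b) are proved in the Appendix. An M-optimal design would be balanced by Theorem \ref{D}(a), and so would have the spectrum of the design named. Thus the last assertion follows from (a)--(c).

We prove (c). For large $s$ there is a $b$ such that $\bar F_0$ and $b+\bar F_0$ are disjoint. Obtain $d$ from $d_2^*$ by exchanging the treatments of the units $(1,0,0)$ and $(1,b,0)$. Every $N_\xi$ remains binary. So $E=Y_d-Y^*=Y_d-sI$ has trace $0$, by (\ref{trY}). Only two rows of $U$ change, and each row has squared length at most $tr$. Hence $\|E\|\le4t$.

Let $H=\sum_\xi N_\xi$. Before the exchange, the nonzero entries of each affected row of $H$ are $t+1$ entries equal to $t$. Afterwards they are one entry $t$, $t$ entries $t-1$, and $t$ further entries $1$. So $\|H\|^2$, and with it $\|S\|^2$, decreases by $4t(t-1)$. With $\Pi=(J_t/t)\otimes I$ we have $\tr\Pi U'U=\|S\|^2/t$. Therefore $\tr\Pi E=4(t-1)/r$.

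Now $G=u\Pi+s(I-\Pi)$, where $u=2s-t-1$. Put $P=sG^{-1}$ and $Q=G^{-1/2}Y_dG^{-1/2}$. Then $\|Q-P\|\le4t/s$, and for large $s$ both spectra lie in $[1/4,1]$. By Lemmas \ref{dual} and \ref{matrix}(c),
\begin{align*}
r^\rho\big(\Psi_f(d)-\Psi_f(d_2^*)\big)&\le-\rho s^{-\rho-1}\tr G^\rho E+O(s^{-2})\\
&=-\frac{4\rho(t-1)}{rs}\big((u/s)^\rho-1\big)+O(s^{-2}).
\end{align*}
The implied constant depends only on $t$ and $\rho$. Since $u/s\to2$, the right side is negative for large $s$.
\end{proof}

\begin{rem}
The proofs of Theorems 5.2 and 5.4 of [BB] rest on Lemma 5.10 of that paper. That lemma asserts that $\|H\|^2$ is least when the $N_\xi$ are equal and binary, and the exchange above shows that this is not so. Theorem 5.1 of [BB] does not use the lemma. By (c), Theorem \ref{D}(a),(b) cannot be extended to $f(x)=x^{-\rho}$ for any $\rho>0$.
\end{rem}

\subsection{Construction and optimality of $d_5^*$}

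With orthogonal blocking factors, balance has stronger consequences.

\begin{theo}\label{LM}
Let $d^*$ be a balanced design in an orthogonal setting.
\begin{enumerate}
\item[(a)] $d^*$ is M-optimal among equireplicate designs.
\item[(b)] For each value $c$ taken by the $s_B$, let $\mathcal A_c=\{B:s_B\ge c\}$. Suppose that each $\mathcal A_c$ is light or has $k=v-1$. Then $d^*$ is log-M-optimal among all designs.
\end{enumerate}
\end{theo}

\begin{proof}
By Lemmas \ref{dual} and \ref{det}(c), each factor $B$ gives $d^*$ the eigenvalue $r-(s_B-r)/(s_B-1)<r$ with multiplicity $s_B-1$. The other eigenvalues equal $r$. In particular $q\le v-1$. The eigenvalue belonging to $B$ decreases as $s_B$ increases. So for $\mathcal A=\mathcal A_c$ we have $\sum_{j\le k}\mu_j(d^*)=k(r-\theta)$. Call these values of $k$, together with $0$ and $v-1$, the break points. Between consecutive break points $\mu_j(d^*)$ is constant.

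(a) For equireplicate $d$, Lemmas \ref{sum} and \ref{interp} give
\begin{equation}\label{ps}
\sum_{j\le i}\mu_j(d)\le\sum_{j\le i}\mu_j(d^*)
\end{equation}
for $i\le q$. The remaining eigenvalues of both designs equal $r$.

(b) Let $d$ be any design, and let $k_0$ be the largest break point below $v-1$. Lemmas \ref{sum} and \ref{interp} give (\ref{ps}) for $i\le k_0$. Tomi\'c's theorem, applied to the first $i$ eigenvalues, then gives
$$\sum_{j\le i}\log\mu_j(d)\le\sum_{j\le i}\log\mu_j(d^*)$$
for $i\le k_0$. This also holds for $i=v-1$, by Theorem \ref{D}(a). Lemma \ref{interp}, applied to the logarithms, covers $k_0<i<v-1$.
\end{proof}

{\bf The design $d_5^*$.} Let $s\ge5$ be an odd prime power, let $h=2$, and fix $e\in F_1$. Let $W$ be any nonempty subset of $F$, and let $\B=W\cup\{\infty\}$. The units are the $(a,b,j)$ with $j\in\{0,1\}$, $a\in\bar F_j$ and $b=(b_1,b_2)\in F^2$. The unit $(a,b,j)$ receives the treatment $(b,j)$. The factor $\xi\in W$ has level $b_1+\xi b_2+a$. The factor $\infty$ has level $b_2+a$ if $j=0$, level $b_2-ea$ if $j=1$ and $a\ne0$, and an extra level otherwise. Thus $n=s^2(s+1)$, $v=2s^2$ and $r=(s+1)/2$. The construction combines BIBDs through an orthogonal array, a known device for multi-part designs [see Bailey and Cameron (2019)].

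\begin{theo}\label{series}
The following designs are M-optimal among equireplicate designs and log-M-optimal among all designs. In particular, they are A-, D- and E-optimal among all designs.
\begin{enumerate}
\item[(a)] The design $d_5^*$, for every odd prime power $s\ge5$ and every number $m$ of blocking factors with $2\le m\le s+1$.
\item[(b)] Every $a\times c$ triple array with $a<c$ and $v=a+c-1$ for which
$$1/a+c/v+(c/v)^2\le1 .$$
\end{enumerate}
\end{theo}

\begin{proof}
(a) Up to the order of its rows, $N_\xi$ consists of $s$ copies of the matrix $N_\xi$ of $d_2^*$ with $h=2$. Likewise $N_\infty$ consists of $s$ copies of the matrix $N_\infty$ of $d_4^*$. So every $N_B'$ is the incidence matrix of a BIBD, and the levels of each factor are equally frequent.

Let $\xi\in W$ and $B\ne\xi$. The linear forms in $b$ belonging to $\xi$ and $B$ are independent. So a translation of $b$ can add any constant to the level of $\xi$ while fixing the level of $B$. Such a translation permutes the treatments. Hence each column of $M_{\xi B}$ and of $N_\xi'N_B$ is constant. Their column sums are $n/s_B$ and $rn/s_B$ respectively. So the setting is orthogonal and $d_5^*$ is balanced.

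For any nonempty $\mathcal A$, $\theta$ is a weighted mean of $1/2$ and $(s+1)/(2s)$, so $\theta\le0.6$. Also $k\le s^2$ and $\sigma\le(s^2+1)/2$. As $s\ge5$,
$$\beta\le0.52,\qquad\beta\theta=\frac{\sigma+\theta}{2s^2}<0.28,\qquad\epsilon\le\frac1{2s}+\frac1{s^2(s+1)}<0.11 .$$
So $\mathcal A$ is light, and Theorem \ref{LM} applies.

(b) The set $\mathcal A_a=\B$ has $k=v-1$. For $\mathcal A_c$ we have $r=ac/v$, so $\theta=(c-r)/(c-1)=c/v=\beta$ and $\epsilon=1/a$. The hypothesis says that $\mathcal A_c$ is light.
\end{proof}

\begin{rem}
Part (b) covers the $s\times(s+1)$ Paley arrays of Preece, Wallis and Yucas (2005) for $s\ge9$. It also covers the $x(2x-1)\times x(2x+1)$ arrays of Nilson and Cameron (2017) for $x\ge4$.

In (b), log-M-optimality cannot be improved to M-optimality among all designs. A binary row-column design has $\tr C_d=n-a-c+\sum r_i^2/n$, which is smallest for equal replication. A row and a column of a triple array together contain $a+c-r<v$ treatments. So any one entry can be changed without losing binarity, and this raises the trace. As $n>v+q$, some row of $[X,Z]$ is not needed for full column rank. Changing the entry of that unit keeps the design connected.
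\end{rem}

\begin{rem}
We have not decided whether $d_1^*$, $d_3^*$ and $d_4^*$ are in general A-optimal among all designs, or whether $d_1^*$ is E-optimal among all designs. Among the designs with $m\ge3$, Theorem \ref{limits} does not cover $d_3^*$ with $s=11$, or $d_2^*$ for finitely many pairs $(h,t)$ with $3\le h\le6$.
\end{rem}

\section{Appendix}

We prove Theorem \ref{limits}(a),(b). Both designs have the eigenvalue $rs/u=r-\lambda$, where $\lambda=rpw/u$. So it suffices to find $d=d(\gamma)$ such that every eigenvalue of $A_d$ is below $\lambda$.

Let $V$ be the $h\times w$ matrix with columns $z^\xi$. By (\ref{A}) and (\ref{four}), $A_d$ acts on $\mathbb C^h\otimes\psi$ as
$$\Lambda=V(sI+pJ)^{-1}V^\dagger+s^{-1}z^\infty(z^\infty)^\dagger ,$$
the last term being absent in type 2. On $\mathbb C^h\otimes1$ the factors in $W$ contribute nothing. In type 3 the factor $\infty$ gives the eigenvalues $0$ and $r/s$ on this subspace, whatever $\gamma$ is, and $r/s<\lambda$ for $w\ge2$. Thus we only need $\lambda I-\Lambda$ to be positive definite for every nontrivial $\psi$.

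\medskip\noindent
{\bf Proof of (a) for $h\ge3$.} For $x\in F$, let $n_l(x)$ be the number of $\xi\in F_0$ with $\xi-x\in F_l$. Take all $\gamma_j$ equal to some $x\notin F_0$, and put $n^*=\max_ln_l(x)$. By (\ref{z}), $V^\dagger V=sK+(h-t-2)J$, where $K$ is a direct sum of all-one matrices of orders $n_l(x)$. Hence $V^\dagger V\le n^*(sI+pJ)$, and so $\Lambda\le n^*I$.

For example, let $s=13$, $h=4$, $t=3$ and $x=-2$. Then $F_0=\{1,3,9\}$, and $3,5,11$ lie in different cosets. So $\mu_1(d)\ge3$, whereas $\mu_1(d_2^*)=26/11$.

In general, let $\xi\ne\xi'$ in $F_0$. Exactly $t-1$ values of $x$ satisfy $(\xi-x)/(\xi'-x)\in F_0$, and one of them is $0$. Therefore
$$\sum_{x\ne0}\sum_ln_l(x)(n_l(x)-1)=t(t-1)(t-2).$$
For $x\in F_0$ we have $\sum_ln_l(x)=t-1$, so the inner sum is at least $(t-1)^2/h-(t-1)$. Averaging over the other $(h-1)t$ values, we find $x\notin\bar F_0$ whose inner sum is at most $(t-1)^2/h$. For this $x$ we have $\sum_l n_l(x)=t$ and hence $\sum_l(n_l(x)-t/h)^2<t$. Thus
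$$n^*\le1+(t-1)/\sqrt h\qquad\text{and}\qquad n^*<t/h+\sqrt t .$$
Now $\lambda=(h-1)t(t+1)/((2h-1)t+1)$ increases with $h$. If $h\ge7$ and $t\ge3$, then
$$\lambda\ge\frac{6t(t+1)}{13t+1}\ge1+\frac{2(t-1)}5>n^* .$$
If $h\ge3$ and $t\ge225$, then $\lambda>2t/5\ge t/3+\sqrt t>n^*$. \qed

\medskip
From now on $h=2$ and $\gamma=(0,x)$. Every entry of the first row of $V$ is $z_0$. The second row takes the two values $z_0,z_1$, in proportions $\pi$ and $1-\pi$ in some order. Let $\nu$ be its mean. Its variance is $s\pi(1-\pi)$. Since $(sI+J)^{-1}=u^{-1}J/w+s^{-1}(I-J/w)$,
\begin{equation}\label{two}
V(sI+J)^{-1}V^\dagger=\frac wu\binom{z_0}\nu\binom{z_0}\nu^{\!\dagger}+w\pi(1-\pi)\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\end{equation}
If $s\equiv3\pmod4$, then $|z_0|^2=|z_1|^2=r/2$, and so $r/2-|\nu|^2=s\pi(1-\pi)$.

\medskip\noindent
{\bf Proof of (a) for $h=2$.} By (\ref{two}), the matrix $(u/w)(\lambda I-\Lambda)$ has first diagonal entry $|z_1|^2>0$ and determinant
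$$D=r(|z_1|^2-|\nu|^2)-u\pi(1-\pi)|z_1|^2 .$$
Take $x\in F_1$. By (\ref{chi}), $\sum_{\xi\in F_0}\chi(\xi-x)=-(1+\chi(-x))/2$.

If $s\equiv3\pmod4$, this sum is $-1$. As $t\ge3$, we get $0<\pi<1$, and $D=r\pi(1-\pi)(s-u/2)>0$.

If $s\equiv1\pmod4$, the sum is $0$, so $\pi=\nu=1/2$ and $D=|z_1|^2(r-u/4)-r/4$. Here $s\ge9$, so $|z_1|\ge(\sqrt s-1)/2\ge1$. Also $u=3t+1<3r$. Hence $D>0$. \qed

\medskip\noindent
{\bf Proof of (b).} Here $s=4w+3$ with $w\ge4$. Put $T(x)=\sum_{\xi\in W}\chi(x+1/\xi)$. Then $T(0)=w$, and (\ref{chi}) gives $\sum_xT(x)^2=w(s-w)=3w(w+1)$. There are $3w+1$ values of $x$ other than $0$, $1$ and the $-1/\xi$. Since $(w-2)^2\ge w$, we have
$$w^2+(3w+1)(w-2)^2>3w(w+1).$$
So one of these values has $|T(x)|<w-2$. For this $x$, each of $z_0,z_1$ occurs at least twice in the second row of $V$.

As $z_0+z_1=1$, we have $z^\infty=(z_0,-\zeta)'$ with $\zeta\in\{z_0,z_1\}$. Let $1-\pi$ be the proportion of entries equal to $\zeta$ in the second row of $V$. Then $\pi>0$ and $1-\pi\ge2/w$. Put
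$$\tau=\nu/\zeta=1-\pi+\pi\bar\zeta/\zeta,\qquad\eta=u/(ws)<5/(4w).$$
Since $\bar\zeta/\zeta\ne1$ has modulus one, $\mathrm{Re}\,\tau<1$ and $1-|\tau|^2=2(1-\pi)(1-\mathrm{Re}\,\tau)$. Multiply the first coordinate by $\zeta/z_0$, which also has modulus one. By (\ref{two}), $(2/\lambda)(\lambda I-\Lambda)$ is then unitarily similar to
$$\begin{pmatrix}1-\eta&\eta-\bar\tau\\ \eta-\tau&1-\eta-\frac ws(1-|\tau|^2)\end{pmatrix}.$$
The first diagonal entry is positive. The determinant is
$$2(1-\mathrm{Re}\,\tau)\Big[(1-\pi)\Big(1-(1-\eta)\frac ws\Big)-\eta\Big].$$
As $w/s<1/4$, the bracket exceeds $\frac2w\cdot\frac34-\frac5{4w}>0$. So $\lambda I-\Lambda$ is positive definite. \qed

\section{References}
\begin{enumerate}
\item Bagchi, B. and Bagchi, S. (2001). Optimality of partial geometric designs. Ann. Statist. 29, 577--594.
\item Bagchi, S. and Bagchi, B. (2020). Optimality of multi-way designs. arXiv preprint, December 2020.
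\item Bagchi, S. and Bagchi, B. (2021). Aspects of optimality of plans orthogonal through other factors and related multiway designs. J. Stat. Theory Pract. 15.
\item Bagchi, S. and Bagchi, B. (2026). Triple arrays from ovals in finite projective planes. arXiv:2607.20275.
\item Bagchi, S. and Shah, K.R. (1989). On the optimality of a class of row-column designs. J. Statist. Plann. Inference 23, 397--402.
\item Bailey, R.A. and Cameron, P.J. (2019). Multi-part balanced incomplete-block designs. Statist. Papers 60; arXiv:1803.00006.
\item Bailey, R.A., Cameron, P.J. and Nilson, T. (2018). Sesqui-arrays, a generalisation of triple arrays. Australas. J. Combin. 71; arXiv:1706.02930.
\item Cheng, C.-S. (1978). Optimal designs for the elimination of multi-way heterogeneity. Ann. Statist. 6, 1262--1272.
\item Eccleston, J.A. and Kiefer, J. (1981). Relationships of optimality for individual factors of a design. J. Statist. Plann. Inference 5, 213--219.
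\item Eccleston, J.A. and Russell, K.G. (1977). Adjusted orthogonality in nonorthogonal designs. Biometrika 64, 339--345.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30.
\item Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In: A Survey of Statistical Design and Linear Models, North-Holland, 333--353.
\item Marshall, A.W., Olkin, I. and Arnold, B.C. (2011). Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer.
\item Morgan, J.P. and Uddin, N. (1996). Optimal blocked main effects plans with nested rows and columns and related designs. Ann. Statist. 24, 1185--1208.
\item Nilson, T. and Cameron, P.J. (2017). Triple arrays from difference sets. J. Combin. Des. 25, 494--506.
\item Pohl, G.M. (1992). D-optimality of the duals of BIB designs. Statist. Probab. Lett. 14, 201--203.
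\item Preece, D.A., Wallis, W.D. and Yucas, J.L. (2005). Paley triple arrays. Australas. J. Combin. 33, 237--246.
\item Shah, K.R., Raghavarao, D. and Khatri, C.G. (1976). Optimality of two and three factor designs. Ann. Statist. 4, 419--422.
\end{enumerate}

\end{document}
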